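# Outrunning the Heavy Tail: The Value of Rate Adaptation under Age-Optimal Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far age-optimal sampling and preemption can be improved by also controlling the service rate. Updates are generated at will and have hidden i.i.d. work requirements. The cost is the long-run average of the Age of Information (AoI), the power, and the penalties $\kappa_s$ for sampling and $\kappa_p$ for preemption. We compare the optimal rate-adaptive policy with optimal sampling and preemption at the best fixed rate. With $r=\kappa_p/\kappa_s$, the worst-case cost ratio over all work distributions, rate sets and power functions is $(27r/(4096\pi))^{1/8}$, up to an additive term between $0$ and $5$. The lower bound uses two service rates and a Rayleigh tail. For each convex power function and each $r\ge1$, we also determine the worst-case ratio up to universal constant factors. It is $\Theta(r^{1/14})$ for both quadratic and cubic power, and $\Theta(\log r/\log\log r)$ for exponential power. If preemption costs no more than sampling, the ratio never exceeds $1+\sqrt2$. The upper bounds need no moment assumptions.

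## I. Introduction

### A. Motivation

A sender whose update is stuck in service can discard it or serve it faster. Li, İnce and Uysal [1] optimize the first remedy. They treat sampling and preemption as impulse controls with separate penalties, and report costs up to $30$ times lower than under optimal non-preemptive sampling. In [1, footnote 1] they propose service-rate adaptation as a hybrid-control extension and leave it for future work.

We ask how much that extension can gain. A rate-adaptive server can process ordinary updates cheaply and spend power only on the rare long ones. Without preemption, this advantage is unbounded. Preemption deals with the same long updates, so the value of one control should depend on the price of the other. We find this dependence, and it is weak. For example, a further $30$-fold gain requires a preemption to cost more than $10^{13}$ samples.

### B. Related Works

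Sun et al. [2] solved the non-preemptive sampling problem. Arafa, Yates and Poor [3] combined waiting with a constant preemption cutoff, and our Lemma 2 adapts their renewal calculation. The closest works are [1] and its extension [4] to random arrivals and tail-risk objectives. Other recent preemption rules appear in [5], [6]. The service rate is not a control in these models.

A second line of work controls the rate. Lorch and Smith [7] showed that a task of uncertain size should be accelerated as it progresses, and our two main examples use this idea. Wierman, Andrew and Tang [8] compared static and dynamic speeds for response time plus energy in processor-sharing queues, and found a gated static speed to be nearly optimal. We ask their question for AoI with preemption. Zhou et al. [9] optimize processor speeds and sleep times for AoI. We know of no earlier bound on the value of rate adaptation in terms of the preemption penalty.

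Our proofs also borrow three ideas. Reducing a restart strategy to one repeated attempt goes back to Luby, Sinclair and Zuckerman [10]. Equalizing costs with a random threshold is the method of randomized ski rental [11]. The variance bound in Appendix D is a version, with penalties, of the fact that optimal deterministic restart has coefficient of variation at most one [12].

### C. Contributions and Novelties of This Work

- **An eighth-root law with the exact constant.** Over all work distributions, rate sets and power functions, the largest gain lies between $c_\star r^{1/8}$ and $c_\star r^{1/8}+5$, where $c_\star=(27/(4096\pi))^{1/8}\approx0.463$ (Theorem 1).
- **A formula for every convex power function.** For $r\ge1$, two inequalities involving only $r$ and the power function determine the largest gain up to universal factors (Theorem 2).
- **Inexpensive preemption.** For $r\le1$, the largest gain lies between $1.43$ and $1+\sqrt2$ (Theorem 3). We do not determine its exact value in this range.

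All upper bounds are obtained with *static* policies, which use one rate, one preemption deadline and one constant waiting time. They hold against randomized, history-dependent rate-adaptive policies.

## II. System Model and Problem Formulation

We use the single-source system of [1], with a controllable server.

- **Random Work:** Updates require i.i.d. amounts of work distributed as $Y$, where $0<Y<\infty$. The controller knows the law of $Y$. It observes completions, but not the requirement of an update in service.
- **Rates and Power:** Rates belong to a closed set $\mathcal S\subseteq[0,\infty)$ that contains $0$ and a positive rate. Serving at rate $s$ costs $P(s)$ per unit time, where $P:\mathcal S\to[0,\infty)$ is continuous and $P(0)=0$. An idle server uses no power.
- **Sampling and Preemption:** Starting a fresh update from the idle mode costs $\kappa_s>0$. Discarding the update in service and starting a fresh one costs $\kappa_p>0$.
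- **Age:** The AoI $\Delta(t)$ grows at unit rate. On delivery it drops to the time the delivered update spent in service, and the server becomes idle. Initially the server is idle and $\Delta(0)=0$.

### A. Attempts and Plans

An *attempt* is the service of one update. During an attempt, the controller learns only that it has not finished. As in [1, Lemma 3], its decisions can therefore be fixed when the attempt starts.

**Definition 1 (Plan).** A plan consists of a locally bounded Borel rate profile $\sigma:[0,\infty)\to\mathcal S$ and a preemption deadline $\theta\in(0,\infty]$. It is *finite* if $\theta<\infty$. Its cumulative work and energy are
$$x(t)=\int_0^t\sigma(u)\,du,\qquad \eta(t)=\int_0^tP(\sigma(u))\,du.$$
The attempt succeeds if $x$ reaches $Y$ at or before $\theta$. Its duration is $\tau=\min\{\theta,\inf\{t:x(t)\ge Y\}\}$.

For a finite plan with success probability $p>0$, put $q=1-p$ and
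$$d=\mathbb E[\tau\mid\text{success}],\qquad a=\frac{\theta q}{p},\qquad m=a+d=\frac{\mathbb E[\tau]}p,\qquad V=\frac{\mathbb E[\tau^2]}p,$$
$$\mathcal E=\frac{\mathbb E[\eta(\tau)]}p,\qquad K=\kappa_s+\frac{\kappa_pq}{p}+\mathcal E,\qquad H_\rho=\frac{\mathbb E[(\tau-\rho)_+^2]}p.$$
If the plan is repeated until it succeeds, then $m$ is the mean time to delivery and $K$ is the mean expenditure on penalties and energy.

### B. Problem Formulation

A policy $\pi$ chooses each waiting time and each plan from the past and from independent randomness. It starts finitely many attempts in finite time. Its cost is
$$\rho^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi\Big[\int_0^T\big(\Delta(t)+P(s(t))\big)dt+\kappa_sN_s(T)+\kappa_pN_p(T)\Big],$$
where $s(t)$ is the current rate, and $N_s$ and $N_p$ count samples from idle and preemptions.

Let $\rho_{\rm ad}$ be the infimum over all policies. Let $\rho_{\rm fix}$ be the infimum over all positive $s\in\mathcal S$ and all policies that use rate $s$ whenever busy. For a given $s$, this is Problem 1 of [1] with service time $Y/s$ and the power cost added.

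**Problem 1 (Value of Rate Adaptation).** Determine
$$\Gamma(r)=\sup\frac{\rho_{\rm fix}}{\rho_{\rm ad}},$$
where the supremum is over $\mathcal S$, $P$, the law of $Y$, and the penalties with $\kappa_p/\kappa_s=r$. Determine also $\Gamma_P(r)$, the same supremum with $\mathcal S=[0,\infty)$ and $P$ given.

**Remark 1 (Time units).** Replacing $(Y,P,\kappa_s,\kappa_p)$ by $(Y/c,P/c,\kappa_s/c^2,\kappa_p/c^2)$ divides all times and average costs by $c$ and preserves $r$. In particular, multiplying $P$ by a positive constant does not change $\Gamma_P$.

## III. Average Cost Bounds

### A. Reduction to a Single Plan

The first lemma extracts one good plan from an arbitrary policy. It does not require a solution of the optimality equations.

**Lemma 1 (Single-plan Certificates).** Let $\rho>\rho^\pi$. Each of the following holds for some finite plan with $p>0$ whose rate profile is one that $\pi$ may choose. The plan may differ between the statements.

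(i) Given $\lambda\in(0,1)$, for some $y>0$,
$$K+(1-\lambda)\big(ym+V/2\big)<\rho y-\lambda y^2/2. \tag{1}$$

(ii) $m/2+\sqrt{K+V/4}<\rho$.

(iii) $d+\sqrt{2K+H_\rho}<\rho$.

The second lemma turns a plan back into a policy.

**Lemma 2 (Repeating a Plan).** Take a finite plan with $p>0$ and a number $L\ge m$. Use this plan for every attempt, and wait $L-m$ after each delivery. If $T_{\rm d}$ is the time from leaving the idle mode to delivery, the average cost is
$$d+\frac L2+\frac{2K+\operatorname{Var}T_{\rm d}}{2L}. \tag{2}$$
For a suitable $L$, this is at most $m+\sqrt{2K+V}$.

*Proof.* Both lemmas are proved in Appendix A. ∎

In particular, $\sqrt{2\kappa_s}\le\rho_{\rm ad}\le\rho_{\rm fix}<\infty$, so Problem 1 is well defined.

### B. The Eighth-Root Law

**Theorem 1 (Worst-case Value of Rate Adaptation).** Let $c_\star=(27/(4096\pi))^{1/8}$. For every $r>0$,
$$c_\star r^{1/8}\le\Gamma(r)\le c_\star r^{1/8}+5.$$

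*Proof.* See Appendix B. ∎

For the upper bound, we replay an adaptive plan at one rate and preempt when the original plan would have spent too much energy. A random energy limit, built from the Gaussian Mills ratio, balances the preemption penalty against the second moment of the delay. A Rayleigh tail makes every limit equally costly, which gives the matching example.

### C. Convex Power Functions

Let $\mathcal S=[0,\infty)$, and let $P$ be convex with $P(s)>0$ for $s>0$. The energy per unit work, $j(s)=P(s)/s$, is then continuous and nondecreasing on $(0,\infty)$.

**Definition 2 (Feasible Gain).** For $r\ge1$, call $R\ge1$ *feasible* if there are rates $0<s_0\le s_1$ with
$$j(s_1)\ge R^2j(s_0),\qquad R\,P(Rs_1)\le\sqrt r\,P(s_0). \tag{3}$$
Let $\Psi_P(r)$ be the supremum of the feasible $R$.

The value $R=1$ is always feasible. The first inequality of (3) implies
$$R\,P(Rs_1)=R^2s_1\,j(Rs_1)\ge R^4P(s_0), \tag{4}$$
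so $1\le\Psi_P(r)\le r^{1/8}$.

**Theorem 2 (Characterization for Convex Power).** For every such $P$ and every $r\ge1$,
$$\tfrac14\Psi_P(r)\le\Gamma_P(r)\le9\,\Psi_P(r).$$

*Proof.* See Appendix C. ∎

**Remark 2.** The examples for Theorems 1 and 2 have finite moments of all orders. Adding a small independent uniform variable to $Y$ gives it a density, as assumed in [1]. This preserves the fixed-rate lower bounds and changes the adaptive cost bounds arbitrarily little. The lower bounds also apply to policies that choose a new constant rate for each attempt. Thus the gain in these examples comes from acceleration *within* an attempt.

## IV. Case Study

### A. Polynomial and Exponential Power

**Corollary 1.** The following statements hold.

(i) If $P(s)=s^\alpha$ with $\alpha>1$, then for all $r\ge1$,
$$\tfrac14r^{\gamma}\le\Gamma_P(r)\le9r^{\gamma},\qquad \gamma=\frac{\alpha-1}{2(\alpha^2+2\alpha-1)}.$$
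Both $\alpha=2$ and $\alpha=3$ give $\gamma=1/14$.

(ii) If $P(s)=e^s-1$, as for a Gaussian channel, then $\Gamma_P(r)=\Theta(\log r/\log\log r)$ as $r\to\infty$.

(iii) For each $r\ge16$, some convex $P$ has $\Gamma_P(r)\ge\frac14(r/16)^{1/8}$.

*Proof.* We evaluate $\Psi_P$ and apply Theorem 2.

(i) The conditions (3) read $s_1/s_0\ge R^{2/(\alpha-1)}$ and $R^{1+\alpha}(s_1/s_0)^\alpha\le\sqrt r$. They are compatible exactly when $R\le r^\gamma$.

(ii) Here $j(s)=\int_0^1e^{st}dt$, so $\frac12\le(\ln j)'\le1$. Also $(\ln P)'\ge1$. Feasibility therefore forces $s_1-s_0\ge2\ln R$, and then
$$\tfrac12\ln r\ge Rs_1-s_0\ge2R\ln R.$$
Conversely, $s_0=1$ and $s_1=1+4\ln R$ satisfy (3) whenever $\ln R+R(1+4\ln R)\le\frac12\ln r$.

(iii) Put $R=(r/16)^{1/8}$ and $P(s)=s/(2R^2)+(s-1)_+$. Then $j(2)\ge\frac12=R^2j(1)$ and $RP(2R)\le2R^2=\sqrt r\,P(1)$. ∎

The adaptive policy in the example for Theorem 2 never preempts. Hence (i) also shows that the gain is unbounded if preemption is forbidden, even for quadratic power.

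### B. Inexpensive Preemption

Three of the four experiments in [1] have $r=1$. In this regime a smaller constant holds.

**Theorem 3 (Preemption No More Expensive than Sampling).** If $r\le1$, then $\Gamma(r)\le1+\sqrt2$. For every $r>0$, some instance with exponential work has $\rho_{\rm fix}/\rho_{\rm ad}>1.43$.

*Proof.* See Appendix D. ∎

## References

[1] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, pp. 7492–7508, 2017.

[3] A. Arafa, R. D. Yates, and H. V. Poor, "Timely cloud computing: Preemption and waiting," in *Proc. Allerton Conf.*, 2019, pp. 528–535.

[4] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

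[5] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216, 2026.

[6] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Preemption revisited: Multi-threshold preemption policies for AoI minimization," arXiv:2605.16225, 2026.

[7] J. R. Lorch and A. J. Smith, "PACE: A new approach to dynamic voltage scaling," *IEEE Trans. Comput.*, vol. 53, pp. 856–869, 2004.

[8] A. Wierman, L. L. H. Andrew, and A. Tang, "Power-aware speed scaling in processor sharing systems," in *Proc. IEEE INFOCOM*, 2009.

[9] M. Zhou, M. Zhang, H. H. Yang, and R. D. Yates, "Age-minimal CPU scheduling," in *Proc. IEEE INFOCOM*, 2024.

[10] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, pp. 173–180, 1993.

[11] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, pp. 542–571, 1994.

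[12] A. Pal and S. Reuveni, "First passage under restart," *Phys. Rev. Lett.*, vol. 118, 030603, 2017.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Let $w\ge0$ be nondecreasing and continuously differentiable, and suppose that
$$v(y)=w(y)+\rho y-y^2/2$$
is bounded above on $[0,\infty)$. To an attempt that starts at AoI $y$ with a finite plan, assign
$$Z=\eta(\tau)+\begin{cases}\kappa_s+w(\tau)+y\tau-v(y),&\text{on success},\\ \kappa_p+w(y+\theta)-w(y),&\text{on failure}.\end{cases}$$

*Step 1: some $y$ and some finite plan with a rate profile of $\pi$ have $\mathbb E[Z]<0$.*

Fix a horizon $T$, and let $C_T$ be the total cost up to $T$. Let $N$ count the attempts started before $T$. Each start incurs a penalty, so $\mathbb E[N]<\infty$. For an attempt started at time $t_n<T$, replace its deadline by $\min\{\theta,T-t_n\}$, and let $Z_n$ be the resulting value of $Z$.

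Between deliveries, $(\Delta-\rho)\,dt+dv(\Delta)=dw(\Delta)$. Hence $\int(\Delta-\rho)\,dt+v(\Delta)$ does not decrease while the server is idle. Over a failed attempt it changes by $w(y+\theta)-w(y)$. Over a successful attempt, including the delivery, it changes by
$$(y-\rho)\tau+\tau^2/2+v(\tau)-v(y)=w(\tau)+y\tau-v(y).$$
There are at least as many paid samples as successes. Every failure, except possibly the last, is a paid preemption. Therefore
$$C_T-\rho T+v(\Delta(T))-v(0)\ge\sum_{n=1}^NZ_n-\kappa_p.$$

Suppose the claim is false. The work of each update is independent of the history and of its plan, so each $Z_n$ has nonnegative conditional mean at the start of its attempt. Since $Z_n$ is bounded below and $\mathbb E[N]<\infty$, the sum has nonnegative mean. Thus $\mathbb E[C_T]\ge\rho T-\sup v+v(0)-\kappa_p$ for all $T$, contradicting $\rho^\pi<\rho$.

A plan with $p=0$ has $Z>0$. The plan just found therefore has $p>0$, and division by $p$ gives
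$$K+\frac qp\big(w(y+\theta)-w(y)\big)+\mathbb E[w(\tau)\mid\text{success}]+yd<v(y). \tag{5}$$

*Step 2: choice of $w$.*

For $w(y)=(1-\lambda)y^2/2$, inequality (5) becomes
$$K+(1-\lambda)(ya+V/2)+yd<\rho y-\lambda y^2/2.$$
This forces $y>0$ and implies (i).

At $\lambda=\frac12$, (1) gives $0<K+V/4<(\rho-m/2)y-y^2/4\le(\rho-m/2)_+^2$. This is (ii).

For $w(y)=(y-\rho)_+^2/2$, convexity gives $w(y+\theta)-w(y)\ge w(\theta)$. Here $v(y)=\rho y-y^2/2$ for $y\le\rho$, and $v(y)=\rho^2/2$ afterwards. So (5) yields
$$0<K+H_\rho/2<v(y)-yd\le(\rho-d)_+^2/2,$$
which is (iii). ∎

### B. Proof of Lemma 2

The number of failures before a delivery has mean $q/p$ and variance $q/p^2$. It is independent of the duration of the successful attempt. Hence
$$\mathbb E[T_{\rm d}]=m,\qquad \operatorname{Var}T_{\rm d}=a^2+V-d^2.$$
The intervals between deliveries are i.i.d. with mean $L$. Each is independent of its initial AoI, which has mean $d$. The mean cost of an interval is therefore $dL+(L^2+\operatorname{Var}T_{\rm d})/2+K$, and the renewal-reward formula gives (2).

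Take $L=a+\sqrt{2K+V}$. Since $V\ge d^2$, we have $L\ge m$. Also $2K+\operatorname{Var}T_{\rm d}\le L^2$. Thus (2) is at most $d+L=m+\sqrt{2K+V}$. ∎

## Appendix B: Proof of Theorem 1

### A. Useful Lemmas

**Lemma 3 (Replay at a Fixed Rate).** Take a finite plan with $p>0$ and a positive rate $s\in\mathcal S$. Suppose that
$$x(t)/s\le kt+\varphi(t),\qquad 0\le t\le\theta,$$
where $k\ge0$ and $\varphi$ is continuous and nondecreasing with $\varphi(0)=0$. For $\ell\ge0$, put
$$U=\varphi(\tau),\qquad \delta=\frac{\Pr\{U>\ell\}}p,\qquad W=\frac{\mathbb E[\min\{U,\ell\}^2]}p,\qquad m_s=\frac{\mathbb E[x(\tau)]}{sp}.$$
If $\delta<1$, some static policy has cost at most
$$\frac{m_s}{1-\delta}+\frac{k\sqrt V+\sqrt{2\big(K-\mathcal E+P(s)m_s+\kappa_p\delta\big)+W}}{\sqrt{1-\delta}}. \tag{6}$$

*Proof.* Let $t_\ell=\max\{t\le\theta:\varphi(t)\le\ell\}$. Consider the plan with constant rate $s$ and deadline $x(t_\ell)/s$. Run it on the same $Y$, and mark its quantities with primes.

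If the original attempt succeeds and $U\le\ell$, then $\tau\le t_\ell$, so the new attempt also succeeds. Hence $p'\ge p(1-\delta)$ and $q'\le q+p\delta$. Moreover,
$$\tau'=x(\min\{\tau,t_\ell\})/s\le k\tau+\min\{U,\ell\},\qquad \tau'\le x(\tau)/s.$$
Using Minkowski's inequality for $V'$, we obtain
$$m'\le\frac{m_s}{1-\delta},\qquad K'\le\frac{K-\mathcal E+P(s)m_s+\kappa_p\delta}{1-\delta},\qquad \sqrt{V'}\le\frac{k\sqrt V+\sqrt W}{\sqrt{1-\delta}}.$$
Lemma 2 and the triangle inequality in $\mathbb R^2$ give (6). ∎

**Lemma 4 (Choice of Rate).** For a finite plan with $p>0$ and any $\beta>0$, there is a positive $s\in\mathcal S$ with
$$\big(P(s)+\beta\big)\,x(t)/s\le\beta t+\eta(t),\qquad 0\le t\le\theta.$$

*Proof.* Let $s$ minimize $(P(s)+\beta)/s$ over $\mathcal S\cap(0,\sup_{[0,\theta]}\sigma]$. The minimum exists because $\mathcal S$ is closed and the ratio is continuous and at least $\beta/s$. Then $(P(s)+\beta)\sigma(t)/s\le\beta+P(\sigma(t))$ on $[0,\theta]$. Integrate. ∎

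**Lemma 5 (Sharp Truncation Inequality).** For every integrable $U\ge0$ and every $\kappa>0$, there is $\ell\ge0$ with
$$\kappa\Pr\{U>\ell\}+\tfrac12\mathbb E[\min\{U,\ell\}^2]\le\sqrt{2\kappa/\pi}\;\mathbb E[U].$$
If $\Pr\{U>u\}=e^{-u^2/(2\kappa)}$, both sides equal $\kappa$ for every $\ell$.

*Proof.* Define
$$G(z)=\int_0^\infty e^{-(zt+t^2/2)/\kappa}\,dt.$$
This function decreases from $G(0)=\sqrt{\pi\kappa/2}$ to $0$, and it satisfies $zG(z)-\kappa G'(z)=\kappa$. Draw $\ell$ independently of $U$, with $\Pr\{\ell>z\}=G(z)/G(0)$. For each fixed $u\ge0$,
$$\kappa\Pr\{\ell<u\}+\tfrac12\mathbb E[\min\{u,\ell\}^2]=\int_0^u\frac{zG(z)-\kappa G'(z)}{G(0)}\,dz=\sqrt{2\kappa/\pi}\;u.$$
Average over $U$, and choose a value of $\ell$ that does no worse than the mean. The Rayleigh case follows from $\frac12\mathbb E[\min\{U,\ell\}^2]=\kappa(1-e^{-\ell^2/(2\kappa)})$ and $\mathbb E[U]=\sqrt{\pi\kappa/2}$. ∎

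### B. Formal Proof: Upper Bound

By Remark 1, it suffices to show that $\rho_{\rm ad}<1$ implies $\rho_{\rm fix}\le c_\star r^{1/8}+5$. Put
$$\kappa=\max\{\kappa_p,9\},\qquad A=\sqrt{2\kappa/\pi}.$$

*Step 1: find a plan and a number $z>0$ with $m\mathcal E\le z\le0.3$.*

**Case I: $\kappa_p\le9$.** Take the plan of Lemma 1(ii) with $\rho=1$, and put $\xi=\sqrt{K+V/4}<1$. Then $m\le2(1-\xi)$ and $m\mathcal E\le2(1-\xi)\xi^2\le8/27$. Set $z=0.3$.

**Case II: $\kappa_p>9$.** Take the plan of Lemma 1(iii) with $\rho=1$. Then
$$d<1,\qquad 2K+H_1<(1-d)^2. \tag{7}$$
It follows that $q/p\le1/(2\kappa)$ and $(q/p)(\theta-1)_+^2\le1$. Hence
$$a\le q/p+\sqrt{q/p}\le\kappa^{-1/2}\le\tfrac13,\qquad \sqrt V\le p^{-1/2}+\sqrt{H_1}\le1.03+\sqrt{H_1}. \tag{8}$$
Set $z=d\mathcal E+\frac12\kappa^{-1/2}$. Since $\mathcal E\le(1-d)^2/2$, we have $m\mathcal E\le z\le\frac2{27}+\frac16<0.3$.

*Step 2: replay the plan.*

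Put $g=\sqrt{Az}$ and $\beta=g/m$. Then
$$g\le\tfrac12\kappa^{1/4},\qquad \mathcal E/\beta\le g/A=\sqrt{z/A}\le0.36.$$
Take $s$ from Lemma 4, and let $\omega=\beta/(P(s)+\beta)\in(0,1]$. Since $x(t)/s\le\omega t+\omega\eta(t)/\beta$, Lemma 3 applies with $k=1$ and $\varphi=\omega\eta/\beta$. The same inequality gives
$$m_s\le m+0.36,\qquad P(s)m_s\le(1-\omega)(\beta m+\mathcal E)\le(1-\omega)g+\mathcal E.$$
Lemma 5 supplies $\ell$ with
$$\kappa\delta+W/2\le A\omega\mathcal E/\beta\le\omega g.$$
Therefore
$$2\big(K-\mathcal E+P(s)m_s+\kappa_p\delta\big)+W\le2K+2g,\qquad \delta\le\tfrac12\kappa^{-3/4}<0.1.$$
In this range, $(1-\delta)^{-1/2}\le1+0.6\delta\le1.06$. Also $0.6\,\delta\sqrt{2g}\le0.3\,\kappa^{-5/8}<0.1$. Substitution in (6) gives
$$\rho_{\rm fix}\le1.12\,m+1.06\big(\sqrt V+\sqrt{2K}\big)+\sqrt{2g}+0.5. \tag{9}$$

*Step 3: evaluate the bound.*

In Case I, Cauchy–Schwarz gives $\sqrt V+\sqrt{2K}\le\sqrt6\,\xi$. Also $\sqrt{2g}\le9^{1/8}<1.32$. So the right side of (9) is at most $2.24(1-\xi)+2.6\,\xi+1.82<5$.

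In Case II, (7) gives $\sqrt{H_1}+\sqrt{2K}\le\sqrt2(1-d)$. Together with (8), this turns (9) into
$$\rho_{\rm fix}\le1.12\,d+1.5(1-d)+0.38+1.1+0.5+\sqrt{2g}\le3.5+\sqrt{2g}.$$
It remains to bound $g$. Since $\kappa_s+\mathcal E\le(1-d)^2/2$, the AM–GM inequality gives
$$d\,\mathcal E\sqrt{\kappa_s}\le\frac{2d(1-d)^3}{6^{3/2}}\le\frac{2}{6^{3/2}}\cdot\frac{27}{256}.$$
Here $\kappa=r\kappa_s$, so
$$(2g)^2=4\sqrt{\frac{2r}\pi}\;d\,\mathcal E\sqrt{\kappa_s}+2\sqrt{\frac2\pi}\le\sqrt{\frac{27r}{4096\pi}}+1.6.$$
Taking fourth roots gives $\sqrt{2g}\le c_\star r^{1/8}+1.13$, which proves the upper bound. ∎

### C. Formal Proof: Lower Bound

Let $R=c_\star r^{1/8}$. Since $\Gamma(r)\ge1$, we may assume $R>1$.

*Step 1: the instance.* Put
$$\kappa_s=\frac3{32},\qquad \kappa_p=r\kappa_s=\frac{128\pi}9R^8,\qquad \varepsilon=\frac{R^2}{2\kappa_p},\qquad \rho_0=R+\frac14.$$
Let $B$ be Bernoulli with mean $\varepsilon$. Let $X$ be independent of $B$ with $\Pr\{X>u\}=e^{-u^2/(2\kappa_p)}$, so that $\mathbb E[X]=8\pi R^4/3$. For a large number $n$, set
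$$Y=\tfrac14+B(R+X),\qquad \mathcal S=\{0,1,n\},\qquad P(1)=0,\qquad P(n)=2\rho_0^2\,n.$$

*Step 2: $\rho_{\rm fix}\ge\rho_0$.* By Lemma 1(iii), it suffices to show that every finite constant-rate plan with $p>0$ has $d+\sqrt{2K+H_{\rho_0}}\ge\rho_0$.

At rate $n$, every delivery uses energy at least $\rho_0^2/2$, so $\sqrt{2K}\ge\rho_0$.

At rate $1$, we have $d\ge\frac14$. Put $\ell=(\theta-\rho_0)_+$. When $B=1$, the attempt fails if $X>\ell$, and $(\tau-\rho_0)_+\ge\min\{X,\ell\}$. The equality case of Lemma 5 gives
$$2K+H_{\rho_0}\ge\varepsilon\big(2\kappa_p\Pr\{X>\ell\}+\mathbb E[\min\{X,\ell\}^2]\big)=2\varepsilon\kappa_p=R^2,$$
as required.

*Step 3: $\rho_{\rm ad}<\rho_0/R$ for large $n$.* Use rate $1$ for time $\frac14$ and rate $n$ afterwards, with deadline $\frac12$. As $n\to\infty$, we have $p\to1$, $d\to\frac14$, $m\to\frac14$, $\operatorname{Var}T_{\rm d}\to0$, and
$$\mathcal E\to2\rho_0^2\,\varepsilon\,(R+\mathbb E[X])=\Big(\frac{\rho_0}R\Big)^2\Big(\frac3{16}+\frac9{128\pi R^3}\Big).$$
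With $L=\frac34$, the cost (2) therefore tends to
$$\frac34+\Big(\frac{\rho_0}R\Big)^2\Big(\frac14+\frac3{32\pi R^3}\Big)\le1+\frac1{5R}<\frac{\rho_0}R.$$
The first inequality uses $(\rho_0/R)^2\le1+\frac9{16R}\le\frac{25}{16}$. Hence $\rho_{\rm fix}/\rho_{\rm ad}>R$ for large $n$. ∎

## Appendix C: Proof of Theorem 2

Multiplying $P$ by a positive constant does not change $\Psi_P$, so Remark 1 is available in both parts.

### A. Upper Bound

Fix $R>\Psi_P(r)$ and assume $\rho_{\rm ad}<1$. It suffices to prove $\rho_{\rm fix}\le9R$.

Take the plan of Lemma 1(ii) with $\rho=1$, and put $\xi=\sqrt{K+V/4}<1$. Then
$$K\le1,\qquad \sqrt V\le2,\qquad m+\mathcal E\le2(1-\xi)+\xi^2\le2.$$
Choose $s_0$ with $P(s_0)=1$. Convexity gives $s\le s_0(1+P(s))$ for every $s\ge0$. Hence
$$\mathbb E[x(\tau)]/p\le s_0(m+\mathcal E)\le2s_0. \tag{10}$$

Suppose first that $j(s)<R^2j(s_0)$ for all $s$. Then (10) gives $P(s)m_s\le2R^2$ for every $s$. Apply Lemma 3 with $\varphi=0$ and $k=\sup_{[0,\theta]}\sigma/s$, and let $s\to\infty$. This gives $\rho_{\rm fix}\le\sqrt{2+4R^2}\le9R$.

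Otherwise, continuity gives $s_1>s_0$ with $j(s_1)=R^2j(s_0)$. Put $h=RP(Rs_1)$. Since $R$ is not feasible, $h>\sqrt r$. By (4), $h\ge R^4$.

Considering separately the rates below and above $Rs_1$, we find
$$s/s_1\le R+R^2P(s)/h\qquad\text{for all }s\ge0.$$
So Lemma 3 applies at rate $s_1$ with $k=R$ and $\varphi=R^2\eta/h$. Here $\mathbb E[U]/p\le R^2/h$. Take $\ell=4h$. Markov's inequality, the bound $\kappa_p=r\kappa_s\le r$, and the bound $\min\{U,\ell\}^2\le\ell U$ give
$$\delta\le\frac{R^2}{4h^2}\le\frac14,\qquad \kappa_p\delta\le\frac{R^2}4,\qquad W\le4R^2.$$
By (10), $m_{s_1}\le2$ and $P(s_1)m_{s_1}\le2R^2$. Thus (6) yields
$$\rho_{\rm fix}\le\frac83+\frac2{\sqrt3}\Big(2R+\sqrt{2+8.5R^2}\Big)<9R.\qquad∎$$

### B. Lower Bound

Let $R$ be feasible with rates $s_0,s_1$, and normalize $P(s_0)=1$. Since $\Gamma_P\ge1$, we may assume $R>4$. Put
$$\kappa_s=1,\qquad \kappa_p=r,\qquad \varepsilon=R^2/r,\qquad Y=s_0+B\,\frac{Rs_1}{\sqrt\varepsilon},$$
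where $B$ is Bernoulli with mean $\varepsilon$. Because $R^8\le r$, we have $\sqrt\varepsilon\le1/64$.

*Step 1: the adaptive cost.* Use rate $s_0$ for one time unit and rate $Rs_1$ afterwards, with deadline $2+1/\sqrt\varepsilon$. Every attempt succeeds, and $\tau=1+B/\sqrt\varepsilon$. By (3),
$$K=2+\sqrt\varepsilon\,P(Rs_1)\le3.$$
Also $d=m=1+\sqrt\varepsilon$ and $\operatorname{Var}T_{\rm d}\le1$. Taking $L=\sqrt7$ in (2) gives $\rho_{\rm ad}\le1+\frac1{64}+\sqrt7<3.7$.

*Step 2: the fixed-rate cost.* Put $\rho_0=0.95R$. Consider a finite plan with constant rate $s$ and $p>0$.

- If $s\ge s_1$, then $K\ge s_0\,j(s_1)\ge R^2$.
- If $s<s_1$ and $\theta<R/\sqrt\varepsilon$, every update with $B=1$ fails. Hence $K\ge\varepsilon r=R^2$.
- If $s<s_1$ and $\theta\ge R/\sqrt\varepsilon$, then $\tau\ge R/\sqrt\varepsilon$ whenever $B=1$. Hence $\sqrt{H_{\rho_0}}\ge R-\sqrt\varepsilon\,\rho_0>\rho_0$.

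In each case $\sqrt{2K+H_{\rho_0}}\ge\rho_0$, so Lemma 1(iii) gives $\rho_{\rm fix}\ge0.95R$. The ratio $\rho_{\rm fix}/\rho_{\rm ad}$ exceeds $0.95R/3.7>R/4$. ∎

## Appendix D: Proof of Theorem 3

### A. Upper Bound

Let $\kappa_p\le\kappa_s$ and $\rho>\rho_{\rm ad}$. Put $\lambda=(\sqrt2-1)^2$, so that $(1-\lambda)^2=4\lambda$ and $2/(1-\lambda)=1+\sqrt2$.

*Step 1: choose a rate and a deadline.* Lemma 1(i) gives $y>0$ and a plan such that, with $\beta=(1-\lambda)y$,
$$K+\beta m<\rho y-\lambda y^2/2. \tag{11}$$
Take $s$ from Lemma 4. The plan with constant rate $s$ and deadline $\theta_0=x(\theta)/s$ has the same success probability and no larger $K+\beta m$.

For the rate-$s$ plan with deadline $t$, write $p_t=1-q_t=\Pr\{Y\le st\}$ and $A_t=\mathbb E[\min\{Y/s,t\}]$. This plan has $K+\beta m=\kappa_s+f(t)$, where
$$f(t)=\frac{\kappa_pq_t+(P(s)+\beta)A_t}{p_t},$$
with $f(t)=\infty$ if $p_t=0$. The function $f$ is lower semicontinuous and tends to infinity as $t\downarrow0$. It therefore has a minimum $f^\star$ at some $\theta^\star\in(0,\theta_0]$. From now on, $K$, $m$ and $T_{\rm d}$ refer to this minimizing plan, which still satisfies (11).

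*Step 2: bound the variance.* Repeat the plan until delivery, charging $\kappa_p$ per preemption and $P(s)+\beta$ per unit time. The mean total charge is $f^\star$.

For $t<\theta^\star$ with $q_t>0$, let $C_t$ be the mean remaining charge given that the current attempt is unfinished at service age $t$. Then
$$f^\star=(P(s)+\beta)A_t+q_tC_t.$$
Minimality gives $p_tf^\star\le\kappa_pq_t+(P(s)+\beta)A_t$. Combining the two relations,
$$C_t\le\kappa_p+f^\star\le K+\beta m.$$
Time is charged at rate at least $\beta$. With $u=K/\beta$, the mean residual life of $T_{\rm d}$ is therefore at most $m+u$ at every time. Hence
$$\mathbb E[T_{\rm d}^2]=2\int_0^\infty\mathbb E[(T_{\rm d}-t)_+]\,dt\le2m(m+u).$$

*Step 3: choose the waiting time.* Take $L=m+2u+\beta/4$. Since $(2u+\beta/4)^2\ge2\beta u$,
$$L^2\ge m^2+2mu+2\beta u\ge\operatorname{Var}T_{\rm d}+2K.$$
So the cost (2) is at most $m+L=2(m+u)+\beta/4$. Multiplying (11) by $2/\beta$ and using $(1-\lambda)^2=4\lambda$ gives
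$$2(m+u)+\frac\beta4<\frac{2\rho}{1-\lambda}=(1+\sqrt2)\rho.$$
Let $\rho\downarrow\rho_{\rm ad}$. ∎

### B. The Exponential Example

For an integer $n\ge2$, let
$$Y\sim\mathrm{Exp}(1),\quad \mathcal S=\{0,1,n\},\quad P(1)=0,\quad P(n)=n/2,\quad \kappa_s=n^{-2},\quad \kappa_p=rn^{-2}.$$
Every finite plan has $\mathbb E[x(\tau)]=p$. At rate $1$ this means $m=1$, and Lemma 1(i) with $\lambda\downarrow0$ shows that the cost is at least $1$. At rate $n$ it means $\mathcal E=\frac12$, and Lemma 1(iii) gives the same bound. Thus $\rho_{\rm fix}\ge1$.

Now sample immediately after each delivery. Make up to $n$ attempts at rate $1$, each with deadline $6/(5n)$. If all fail, serve the next update to completion at rate $n$.

As $n\to\infty$, the mean penalties per delivery and the mean AoI just after a delivery tend to zero. By memorylessness, the first two moments of the interval between deliveries tend to those of $\min\{Y,6/5\}$. The mean energy per delivery is $e^{-6/5}/2$. The average cost therefore tends to
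$$\frac{1-\frac{11}5e^{-6/5}+\frac12e^{-6/5}}{1-e^{-6/5}}=1-\frac{0.7}{e^{6/5}-1}<0.699.$$
For large $n$, the ratio $\rho_{\rm fix}/\rho_{\rm ad}$ exceeds $1/0.699>1.43$. ∎
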